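\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ph}{\varphi}
\newcommand{\lm}{\lambda}
\newcommand{\zb}{\bar\zeta}
\newcommand{\MM}{\mathcal{M}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Giant Component in Matrix-valued Diffusion\\
and the Limits of the Single Ring Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of the single ring picture survives when a multiplicative
matrix diffusion starts from a general initial condition. We work in the large
$N$ limit, with unitarily invariant Gaussian noise (complex, hermitian or
elliptic) and a bounded, boundedly invertible initial condition that is free
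from the noise. Up to time $\tau=2$, the eigenvalues can be split into islands
that all have arbitrarily small mass. After that time one island carries at
least a fraction $1-2/\tau$ of them, whatever the initial condition. For
positive initial conditions the optimal fraction is exactly the largest root of
the Curie--Weiss equation $m=\tanh(\tau m/2)$. For general initial conditions
the optimal fraction is of order $\sqrt{\tau-2}$ just above the threshold, and
equals $1-(2+o(1))e^{-\tau}$ at large times. At every finite time there are
examples with arbitrarily many rings.
\end{abstract}

\tableofcontents

\section{Introduction}

Products of random matrices model transport in disordered media and the
stability of chaotic motion. The simplest continuous model is the matrix
version of geometric Brownian motion,
\begin{equation}\label{product}
Y(\tau)=\lim_{M\to\infty}A\Big(1+\sqrt{\tfrac{\tau}{M}}X_1\Big)\cdots
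\Big(1+\sqrt{\tfrac{\tau}{M}}X_M\Big),
\end{equation}
where the $X_j$ are independent $N\times N$ Ginibre or GUE matrices.
Gudowska-Nowak, Janik, Jurkiewicz and Nowak \cite{GJJN} computed its large $N$
spectrum for $A=1$. They found one island of eigenvalues, which closes into a
ring at $\tau=4$. In their summary they asked how far this reflects a general
single ring hypothesis. The hypothesis goes back to Feinberg and Zee \cite{FZ}.
In its rigorous form \cite{HL,GKZ} it says that multiplying by a Haar unitary
produces a disc or an annulus of eigenvalues, however many gaps the singular
values have.

The corresponding question for a diffusion is whether it merges the spectrum
into one piece for \emph{every} $A$. Additive noise of fixed variance cannot do
this, since eigenvalues that start far apart stay apart. We show that
multiplicative noise merges a definite fraction of the spectrum after a
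universal time, and that it can always leave a remainder.

To take $N\to\infty$, we replace $A$ by an element $a$ of a von Neumann algebra
with a faithful normal tracial state $\ph$. For $\gamma\in\C$ with
$|\gamma|\le\tau$, let $w_r$ be a free elliptic Brownian motion with
$\ph(w_r^*w_r)=\tau r$ and $\ph(w_r^2)=\gamma r$. Let $b_{\tau,\gamma}$ be the
value at $r=1$ of the solution of
\[
db=b\,\big(dw+\tfrac{\gamma}{2}\,dr\big),\qquad b(0)=1 .
\]
The Ginibre diffusion is $\gamma=0$. The GUE diffusion is $\gamma=\tau$, up to
the factor $e^{\tau/2}$, and unitary Brownian motion is $\gamma=-\tau$.

\emph{Throughout, $a$ is bounded, has a bounded inverse, and is $*$-free from
the noise.} It need not be normal. We write $\mu_{\tau,\gamma}$ for the Brown
measure \cite{Brown} of $ab_{\tau,\gamma}$. If the initial matrices are
independent of the noise and converge almost surely to $a$ in
$*$-distribution, this measure is the almost sure limit of the eigenvalue
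distribution of the matrix diffusion \cite[Theorem 1.2]{BCKP}. An
\emph{island} is a connected component of $\supp\mu_{\tau,\gamma}$. A
\emph{ring} is an island containing a closed curve that winds once around $0$.

Let $m(\tau)$ be the largest solution of
\begin{equation}\label{CW}
m=\tanh(\tau m/2).
\end{equation}
It vanishes for $\tau\le2$. It satisfies $m(\tau)\sim\sqrt{3(\tau-2)/2}$ as
$\tau\downarrow2$ and $1-m(\tau)\sim2e^{-\tau}$ as $\tau\to\infty$. We begin
with two cases in which $m(\tau)$ is the exact answer.

\begin{theorem}\label{exact}
Let $\tau>2$.
\begin{itemize}
\item[(a)] If $a$ is positive and $|\gamma|\le\tau$, some island has mass at
least $m(\tau)$.
\item[(b)] If $\gamma=0$, then for every $a$ the support of the law of $|z|$
under $\mu_{\tau,0}$ contains an interval of mass at least $m(\tau)$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{examples}
Let $\tau>0$.
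\begin{itemize}
\item[(a)] For each $\delta>0$ there is a positive $a$ with finite spectrum
such that, for all $|\gamma|\le\tau$, every island has mass at most
$m(\tau)+\delta$. For $\gamma=0$, so does every interval in the support of the
law of $|z|$.
\item[(b)] For each $n$ there is a normal $a$ that gives at least $n$ rings for
all $|\gamma|\le\tau$.
\end{itemize}
\end{theorem}

For general $a$, islands can be separated by curves of any shape and can lie in
each other's holes. The main result of this work covers that case.

\begin{theorem}\label{giant}
For every $a$ and every $|\gamma|\le\tau$:
\begin{itemize}
\item[(a)] if $\tau>2$, some island has mass at least $1-2/\tau$;
\item[(b)] if $\tau>4$, some ring has mass at least
$1-\frac12\big(1-m(\tau/2)\big)^2$;
\item[(c)] if $\tau>2$, some island has mass at least $c\,m(\tau)$, where $c>0$
is an absolute constant.
\end{itemize}
\end{theorem}

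Let $\MM(\tau,\gamma)$ be the infimum over $a$ of the mass of the largest
island. Theorems \ref{examples} and \ref{giant} give, uniformly in $\gamma$,
\begin{equation}\label{summary}
\MM>0\iff\tau>2,\qquad
\MM\asymp\sqrt{\tau-2}\quad(\tau\downarrow2),\qquad
1-\MM\sim2e^{-\tau}\quad(\tau\to\infty).
\end{equation}
For example, at $\tau=8$ the two bounds place $\MM$ between $0.9990$ and
$0.9994$.

Earlier work describes the spectrum for particular classes of initial
conditions. The free process with $\gamma=0$ is due to Biane \cite{Biane}.
Driver, Hall and Kemp \cite{DHK} computed its Brown measure for $a=1$ by a
Hamilton--Jacobi method. Ho and Zhong \cite{HZ} treated unitary $a$. Hall and
Ho \cite{HH} extended this to general $\gamma$ and discovered that changing
$\gamma$ pushes the Brown measure forward by a plane map. Regions containing
the support were found by Demni and Hamdi \cite{DH} for projections and by Hall
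and Eaknipitsari \cite{HE} for positive $a$. A description of the support for
general $a$ is formulated in \cite[Conjecture 2.4]{BCKP}. Finite products are
treated in \cite{Lima}, and a different way of breaking the single ring, by
driving an ensemble toward normality, is studied in \cite{FRSZ}. We know of no
earlier bound on the mass of an island that is uniform in the initial
condition.

The paper is organized as follows. Sections 2 and 3 set up the tools. They
follow the method of \cite{DHK,HH} and prove the facts about general $a$ that
we need. Section 4 proves Theorem \ref{exact}, and section 5 constructs the
examples. Sections 6 and 7 prove Theorem \ref{giant}. Section 8 compares
eigenvalues with singular values, and section 9 is a summary.

\section{Complex, Hermitian and Elliptic Noise}

We use coordinates $z=e^\zeta$, $\zeta=x+i\theta$, on the cylinder
$\C^*=\C\setminus\{0\}$, and $\Delta=\partial_x^2+\partial_\theta^2$. For
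$Y=ab_{t,\gamma}$ and $y\in\mathbb R$ put
\[
E=Y-z,\qquad \epsilon=e^y|z|^2,\qquad h=E^*E+\epsilon,\qquad
\tilde h=EE^*+\epsilon ,
\]
and let $S(t,\gamma,\zeta,y)=\ph(\log h)$. This function is smooth in
$(\zeta,y)$ and subharmonic in $\zeta$. As $y\to-\infty$ it decreases to
$\int\log|z-\lm|^2d\mu_{t,\gamma}(\lm)$. For $\gamma=0$ we call this limit
$V_t$. Define
\[
J=S_\zeta,\qquad p=S_y=\epsilon\,\ph(h^{-1})\in(0,1],\qquad
P=e^{-y}p,\qquad Q=\ph(Y^*\tilde h^{-1}Y)>0 .
\]
Since $J=p-z\ph(h^{-1}E^*)$, substituting $Y=E+z$ gives
$\ph(h^{-1}E^*Y)=1-J$ and $Q=1+p-S_x+P$.

To second order, an increment $dY$ changes $S$ by
\[
2\re\ph(h^{-1}E^*dY)+\epsilon\,\ph(h^{-1}dY^*\tilde h^{-1}dY)
-\re\ph\big((h^{-1}E^*dY)^2\big).
\]
By \cite[Theorem 4.3]{HH}, the product of $*$-free copies of $b_{t,\gamma}$ and
$b_{t',\gamma'}$ has the $*$-distribution of $b_{t+t',\gamma+\gamma'}$. The
free It\^o formula therefore shows that the derivative of $S$ in any direction
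$(t',\gamma')$ with $|\gamma'|\le t'$ is $t'pQ+\re[\gamma'J(1-J)]$. The
function $S$ and all its $(\zeta,y)$-derivatives are continuous on the cone
$|\gamma|\le t$, because $b_{t,\gamma}$ has continuous $*$-moments and locally
bounded norm. Hence $S$ is smooth inside the cone, and
\begin{equation}\label{PDE}
S_t=pQ=S_y(1+S_y-S_x)+e^{-y}S_y^2,\qquad S_\gamma=\tfrac12J(1-J).
\end{equation}
For $\gamma=0$ the first equation holds down to $t=0$. These are the equations
of \cite{DHK} and \cite{HH} in different coordinates.

\begin{lemma}\label{push}
Let $\tau>0$. As $y\to-\infty$, $S(\tau,0,\cdot,y)\to V_\tau$ in
$C^1_{\rm loc}$. The function $J_*=\partial_\zeta V_\tau$ is
$1/\tau$-Lipschitz in $\zeta$. For $|\gamma|\le\tau$, the measure
$\mu_{\tau,\gamma}$ is the image of $\mu_{\tau,0}$ under
$\Phi_\gamma(z)=z\exp[\gamma(J_*(z)-\frac12)]$.
\end{lemma}

\begin{proof}
Fix $y$ and $|\gamma|<\tau$, and evaluate $S$ at $(\tau,r\gamma)$ for
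$0\le r\le1$. Put $v=\gamma(J-\frac12)$ and $\rho=S_{\zeta\zb}/\pi$. The field
$v$ is smooth and bounded, since $|J|\le1+e^{-y/2}$. The function $\rho$ is a
probability density on the cylinder, since $J\to0$ as $x\to-\infty$ and $J\to1$
as $x\to\infty$. Differentiating the second equation in (\ref{PDE}) gives
\[
\partial_rJ+vJ_\zeta+\bar vJ_{\zb}=0,\qquad
\partial_r\rho+2\re\partial_\zeta(v\rho)=0 .
\]
So $J$ is constant along the flow of $v$, and this flow transports $\rho$. Its
time-one map is $\zeta\mapsto\zeta+\gamma(J^0(\zeta)-\frac12)$, where
$J^0=J|_{r=0}$. This map is injective on $\C$ for every $|\gamma|<\tau$, which
forces $|J^0(\zeta)-J^0(\zeta')|\le|\zeta-\zeta'|/\tau$. The transport identity
extends to $|\gamma|=\tau$ by continuity.

Now let $y\to-\infty$. The functions $S(\tau,0,\cdot,y)$ converge in
$L^1_{\rm loc}$ and have uniformly Lipschitz gradients, so they converge in
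$C^1_{\rm loc}$. The transport maps therefore converge locally uniformly. The
probability measures $\rho\,dx\,d\theta$ converge weakly to the Brown measures,
and the lemma follows.
\end{proof}

The map $\Phi_\gamma$ is continuous and preserves winding numbers about $0$. It
sends each island into an island of at least the same mass, and each ring into
a ring. \emph{It is thus enough to prove the lower bounds for $\gamma=0$.}

\section{Diffusion from an Arbitrary Initial Condition}

From now on $S$ is evaluated at $\gamma=0$. We write $K=\supp\mu_{\tau,0}$, a
compact subset of $\C^*$, and $\mu$ for the Brown measure of $a$. The
reciprocal of the logarithmic mean of $P,Q>0$ is
\begin{equation}\label{T}
T(P,Q)=\frac{\log P-\log Q}{P-Q}=\int_0^1\frac{ds}{sP+(1-s)Q}
=\Big(\int_0^1P^sQ^{1-s}ds\Big)^{-1}.
\end{equation}
It decreases in each variable, is at most $1/\sqrt{PQ}$, and satisfies
$(\partial_P+\partial_Q)T=-1/(PQ)$. For a nonzero finite measure $\nu$ with
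compact support in $\C^*$, and $z\notin\supp\nu$, put
\[
P_\nu(z)=\int\frac{|z|^2\,d\nu(\lm)}{|z-\lm|^2},\qquad
Q_\nu(z)=\int\frac{|\lm|^2\,d\nu(\lm)}{|z-\lm|^2},\qquad
T_\nu=T(P_\nu,Q_\nu).
\]
For the initial conditions considered in \cite{DHK,HZ,DH,HE}, $T_\mu$ is the
lifetime function of those papers.

\begin{lemma}\label{gap}
We have $\supp\mu\subset K$, and $T_\mu\ge\tau$ on $\C^*\setminus K$. The
measures $\mu$ and $\mu_{\tau,0}$ give the same mass to every clopen subset of
$K$ and to every component of $K$.
\end{lemma}

\begin{proof}
For scalar $a$ this is contained in \cite{DHK}, where $K$ is shown to be the
closure of $\{T_\mu<\tau\}$, a connected set. Assume that $a$ is not scalar.
Then $Y$ is not scalar either, and $S_{yy}>0$.

\emph{Characteristics.} Put $k=S_x$. The characteristics of the first equation
in (\ref{PDE}) are the curves
\[
\dot x=p,\qquad \dot\theta=0,\qquad \dot y=-(p+P+Q).
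\]
Along them,
\begin{equation}\label{char}
\dot k=0,\quad \dot p=-pP,\quad \dot P=P(p+Q),\quad \dot Q=PQ,\quad
\dot S=p(k-p-P).
\end{equation}
Backward in time, $x$ moves with speed at most $1$, and $e^y$ increases at rate
at most $(3+|k|)e^y+2$. So the characteristic through any point at time $\tau$
extends back to time $0$. By (\ref{char}), $\frac{d}{dt}T(P,Q)\le-1$. Hence
$T(P,Q)\ge\tau$ at its starting point.

\emph{A monotone quantity.} Let $R=S_{\zeta\zb}-|S_{\zeta y}|^2/S_{yy}$. As in
Kiselman's minimum principle \cite{Kiselman}, we use $p$ as a local coordinate
in place of $y$ and set $\hat S=S-py$. Then $\hat S_p=-y$,
$\hat S_{\zeta\zb}=R$ and
\[
\hat S_t=p(1+p-\hat S_x)+p^2e^{\hat S_p}.
\]
Applying $\partial_\zeta\partial_{\zb}$ at fixed $p$ shows that, along
characteristics,
\[
\dot R=R_t+pR_x-p^2e^{-y}R_p=p^2e^{-y}|\hat S_{p\zeta}|^2\ge0 .
\]

At time $0$ we have $R>0$. To see this, note that $R$ is the minimum over
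$\omega\in\C$ of $\partial_\xi\partial_{\bar\xi}\,\ph(\log Z^*Z)$ at $\xi=0$,
where $Z(\xi)$ is the column with entries $a-ze^\xi$ and
$\sqrt\epsilon\,e^{\omega\xi}$. This derivative equals
$\ph\big(h^{-1}Z'^*(1-Zh^{-1}Z^*)Z'\big)$, and $Zh^{-1}Z^*$ is a projection. It
can vanish only if $Z'=Zd$ for some operator $d$. The second entry would then
give $d=\omega$, and the first $-z=\omega(a-z)$. This is impossible for
non-scalar $a$.

\emph{Points outside $K$.} On $O=\C^*\setminus K$, the nonnegative functions
$S_{\zeta\zb}(\tau,\cdot,y)$ tend to $0$ as distributions when $y\to-\infty$,
hence also in $L^1_{\rm loc}$. Along some sequence $y_n\to-\infty$ they tend to
$0$ almost everywhere in $O$. Fix such a point $z=e^\zeta$ whose ray from the
origin contains no eigenvalue of $a$. This excludes only countably many rays,
since the traces of the eigenspaces sum to at most $1$.

Let the characteristic ending at $(\tau,\zeta,y_n)$ start at
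$(0,\zeta_n,\eta_n)$, with initial values $k_n,p_n,P_n,Q_n$. The $k_n$ are
bounded by Lemma \ref{push}. So the $\eta_n$ are bounded above, and $\zeta_n$
lies in the segment $[\zeta-\tau,\zeta]$. Moreover
\[
0<R(0,\zeta_n,\eta_n)\le R(\tau,\zeta,y_n)\le S_{\zeta\zb}(\tau,\zeta,y_n)\to0 ,
\]
which forces $\eta_n\to-\infty$. On the segment, $p(0,\cdot,y)$ decreases to
$0$ as $y\to-\infty$, and it does so uniformly by Dini's theorem. Thus
$p_n\to0$. Since $p$ decreases along characteristics, $\zeta_n\to\zeta$ and
\[
S(\tau,\zeta,y_n)\le S(0,\zeta_n,\eta_n)+\tau p_n|k_n| .
\]
For fixed $y$ and large $n$ we have $S(0,\zeta_n,\eta_n)\le S(0,\zeta_n,y)$.
Letting $n\to\infty$ and then $y\to-\infty$ gives $V_\tau(z)\le V_0(z)$. The
reverse inequality follows from $S_t\ge0$. So $V_\tau=V_0$ almost everywhere in
$O$, and $\mu(O)=0$.

The functions $P$ and $Q$ decrease in $y$, so the same comparison gives
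\[
\liminf P_n\ge\ph\big(|1-a/z|^{-2}\big),\qquad
\liminf Q_n\ge\ph\big(|1-za^{-1}|^{-2}\big).
\]
For the second bound we used
$a^*\tilde h^{-1}a=(dd^*+\epsilon(a^*a)^{-1})^{-1}$ with $d=1-za^{-1}$. Weyl's
inequality for the Brown measure $\mu_d$ of a bounded operator $d$ states that
$\int|\lm|^{-2}d\mu_d\le\ph(|d|^{-2})$ \cite[Section 2]{HS}. Brown measures
also commute with holomorphic functional calculus \cite{Brown}. The two right
sides are therefore at least $P_\mu(z)$ and $Q_\mu(z)$. From
$T(P_n,Q_n)\ge\tau$ we get $T_\mu(z)\ge\tau$. This holds almost everywhere in
$O$, and by continuity everywhere in $O$.

\emph{Masses.} Let $K'$ be clopen in $K$. Take a smooth compactly supported $f$
that equals $1$ near $K'$ and $0$ near $K\setminus K'$. Since $\Delta f$ is
supported in $O$,
\[
4\pi\mu(K')=\int V_0\,\Delta f=\int V_\tau\,\Delta f=4\pi\mu_{\tau,0}(K').
\]
Finally, each component of $K$ is the intersection of a decreasing sequence of
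clopen subsets of $K$.
\end{proof}

The examples need a partial converse.

\begin{lemma}\label{converse}
Let $a$ be normal. Suppose that the circle $|z|=r$ misses $\supp\mu$ and that
$T_\mu>\tau$ on it. Then the circle misses $K$. For $|\gamma|\le\tau$, the
parts of $K$ inside and outside it have disjoint images under $\Phi_\gamma$.
\end{lemma}

\begin{proof}
The hypotheses hold on a thin open annulus around the circle. For $e^\zeta$ in
this annulus, start a characteristic at $(0,\zeta,\eta)$ and let
$\eta\to-\infty$. The initial values of $(p,P,Q)$ tend to $(0,P_\mu,Q_\mu)$.
With these limiting data, the equations for $(p,P,Q)$ in (\ref{char}) keep
$P-Q$ constant and give $\frac{d}{dt}T(P,Q)=-1$. Their solution therefore lives
until time $T_\mu>\tau$.

By continuous dependence, $P$ and $Q$ stay bounded on $[0,\tau]$ as
$\eta\to-\infty$, and $p\to0$. The characteristic reaches
$(\tau,\zeta+o(1),\eta+O(1))$, and $S$ changes by $o(1)$ along it. By Lemma
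\ref{push}, $V_\tau=V_0$ on the annulus. So the annulus misses $K$.

On the annulus, $J_*=\int z(z-\lm)^{-1}d\mu$ is holomorphic and
$|\partial_\zeta J_*|\le\sqrt{P_\mu Q_\mu}<1/\tau$. If $e^\zeta$ and
$e^{\zeta'}$ lie on opposite sides of the circle, the segment $[\zeta,\zeta']$
passes through the annulus. Hence
$|J_*(\zeta)-J_*(\zeta')|<|\zeta-\zeta'|/\tau$. Equal images under
$\Phi_\gamma$ would require $\zeta-\zeta'=-\gamma(J_*(\zeta)-J_*(\zeta'))$ for
some choice of logarithms, which is now excluded.
\end{proof}

\section{Circular Gaps and Positive Initial Conditions}

Equation (\ref{CW}) enters through the identity
\begin{equation}\label{plateau}
T(\beta,1-\beta)=\frac{2\artanh v}{v},\qquad v=|1-2\beta| .
\end{equation}
The right side increases strictly from $2$ to $\infty$ on $0\le v<1$, and
equals $\max(\tau,2)$ at $v=m(\tau)$.

\begin{proof}[Proof of Theorem \ref{exact}]
Suppose that the circle $|z|=r$ misses $\supp\mu$, encloses $\mu$-mass
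$\beta\in(0,1)$, and has $T_\mu\ge\tau$ on it. By Jensen's inequality,
\[
\log P_\mu(z)\ge\log\beta+\frac1\beta\int_{|\lm|<r}
\log\Big|\frac{z}{z-\lm}\Big|^2d\mu(\lm).
\]
The integral has mean zero on the circle, so the mean of $\log P_\mu$ is at
least $\log\beta$. Likewise the mean of $\log Q_\mu$ is at least
$\log(1-\beta)$. By the last formula in (\ref{T}), $1/T$ is an increasing
convex function of $(\log P,\log Q)$. Averaging over the circle gives
$T(\beta,1-\beta)\ge\tau$, that is,
\begin{equation}\label{quantile}
|1-2\beta|\ge m(\tau).
\end{equation}

Write $m=m(\tau)>0$ and $\beta(r)=\mu(|\lm|\le r)$. Let
\[
r_-=\inf\{r:\beta(r)>\tfrac{1-m}2\},\qquad
r_+=\inf\{r:\beta(r)\ge\tfrac{1+m}2\}.
\]
Both are moduli of points of $\supp\mu$, and $\mu(r_-\le|\lm|\le r_+)\ge m$.
Inequality (\ref{quantile}) fails for $r_-<r<r_+$.

For (b), Lemma \ref{gap} now shows that every circle with $r_-\le r\le r_+$
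meets $K$. Consider the maximal interval of moduli of points of $K$ that
contains $[r_-,r_+]$. The part of $K$ lying over it is a decreasing
intersection of clopen subsets of $K$. Its $\mu_{\tau,0}$-mass therefore equals
its $\mu$-mass, which is at least $m$.

For (a), $\mu$ lives on the positive axis, so
$T_\mu(re^{i\theta})\ge T_\mu(r)$. If the single point $r$ is outside $K$, the
whole circle thus satisfies the hypotheses above. Hence $[r_-,r_+]\subset K$,
and the component containing this segment has mass at least $m$.
\end{proof}

\section{Spectra with Many Islands and Many Rings}

Equality in (\ref{quantile}) is approached when the initial moduli are widely
separated. The limiting case of two scales is a projection, for which the
lifetime function appears in \cite{DH}. For projections of trace $\frac12$, the
time $2$ also occurs in the free Jacobi process \cite{DHH}.

\begin{proof}[Proof of Theorem \ref{examples}]
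We may assume $m(\tau)+\delta<1$. Choose positive weights $\pi_1,\dots,\pi_n$
with sum $1$ as follows. One weight equals $m(\tau)+\delta$. The others are at
most $\delta$, with equal total weight before and after the large one. The
number $n$ can be as large as we wish. The partial sums
$\beta_j=\pi_1+\dots+\pi_j$, $1\le j<n$, satisfy $|1-2\beta_j|>m(\tau)$. By
(\ref{plateau}), $T(\beta_j,1-\beta_j)>\tau$.

Let $a$ be normal, with spectral mass $\pi_j$ on the circle $|\lm|=\Lambda^j$.
As $\Lambda\to\infty$, we have $(P_\mu,Q_\mu)\to(\beta_j,1-\beta_j)$ uniformly
on $|z|=\Lambda^{j+1/2}$. For large $\Lambda$, Lemma \ref{converse} applies to
all these circles. They cut $K$ into $n$ compact pieces, which have masses
$\pi_j$ by Lemma \ref{gap} and disjoint images under each $\Phi_\gamma$.

For (a), put the mass $\pi_j$ at the point $\Lambda^j$. For (b), spread it
uniformly over its circle. That circle then lies in $K$, so the image of each
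piece contains a ring.
\end{proof}

\section{The Giant Component}

We now allow an arbitrary $a$. The plan is to locate a large connected subset
of $K$, and then to show that the mass outside its component is too far away to
sustain it. Write $\lm=e^{\xi+i\phi}$ and
\[
g=\frac{2\re z\bar\lm}{|z|^2+|\lm|^2}=\frac{\cos(\theta-\phi)}{\cosh(x-\xi)},
\qquad\text{so that}\qquad |z-\lm|^2=(|z|^2+|\lm|^2)(1-g).
\]
For a measure $\nu$ of total mass $\|\nu\|$, put
$u_\nu(x)=\int\tanh(x-\xi)\,d\nu$. This function increases strictly from
$-\|\nu\|$ to $\|\nu\|$. We abbreviate $u=u_\mu$.

\begin{lemma}\label{half}
For each nonzero finite $\nu$ with compact support in $\C^*$ there is a
continuous $c_\nu:\mathbb R\to\C$ such that, off $\supp\nu$,
\[
T_\nu(z)\le T\Big(\frac{\|\nu\|+u_\nu(x)}2,\frac{\|\nu\|-u_\nu(x)}2\Big)
-\re\big(c_\nu(x)e^{i\theta}\big).
\]
\end{lemma}

\begin{proof}
Let $f_s=(s|z|^2+(1-s)|\lm|^2)/(|z|^2+|\lm|^2)$. Then
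$sP_\nu+(1-s)Q_\nu=\int f_s(1-g)^{-1}d\nu$, and the Cauchy--Schwarz inequality
gives
\[
\frac1{sP_\nu+(1-s)Q_\nu}\le\frac{1}{\int f_s\,d\nu}
-\frac{\int f_s\,g\,d\nu}{(\int f_s\,d\nu)^2}.
\]
Integrate over $s\in[0,1]$ and use (\ref{T}). The last term has the stated
form, because $f_s$ does not depend on $\theta$.
\end{proof}

Each set $\{\theta:\re(c\,e^{i\theta})\ge0\}$ is a closed half circle or the
whole circle. Any two such sets intersect. If $c(x)$ is continuous and $I$ is
an interval, then $\{x\in I,\ \re(c(x)e^{i\theta})\ge0\}$ is connected. Indeed,
over each compact subinterval it is a compact set with nonempty connected
fibres.

\begin{lemma}\label{remove}
Let $K'$ be clopen in $K$, and let $\nu$ be the restriction of $\mu$ to
$K\setminus K'$. If $\nu\ne0$, then $T_\nu\ge\tau$ on $K'$.
\end{lemma}

\begin{proof}
Off $\supp\nu$, the functions $P_\nu$ and $Q_\nu$ are integrals of squared
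moduli of holomorphic functions, so their logarithms are subharmonic. By
(\ref{T}), $1/T_\nu$ is subharmonic there. A small neighbourhood of $K'$ has
its closure disjoint from $K\setminus K'$ and its boundary outside $K$. On that
boundary $1/T_\nu\le1/T_\mu\le1/\tau$. Now apply the maximum principle.
\end{proof}

In each part of Theorem \ref{giant} we shall choose a component $C$ of $K$. By
Lemma \ref{gap} it suffices to bound $\mu(K')$ from below for every clopen
$K'\supset C$. We write
\[
\alpha=\mu(K'),\qquad K''=K\setminus K',\qquad \nu=\mu|_{K''}.
\]

\begin{proof}[Proof of Theorem \ref{giant}(a)]
Let $m=m(\tau)>0$ and
\[
B=\{|u(x)|<m,\ \re(c_\mu(x)e^{i\theta})\ge0\}.
\]
By Lemma \ref{half} and (\ref{plateau}), $T_\mu<\tau$ on $B\setminus\supp\mu$.
So $B\subset K$. Since $B$ is connected, it lies in one component $C$.

We have $\tau=2\artanh(m)/m\le2/(1-m^2)$, so $m\ge1-2/\tau$. We may therefore
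assume $\alpha<m$. Choose $x$ with $u_\nu(x)=0$. Then $|u(x)|\le\alpha<m$, so
$B$ contains a closed half circle at this value of $x$. At some point $z$ of
that half circle, $\re(c_\nu(x)e^{i\theta})\ge0$. Lemmas \ref{remove} and
\ref{half} give
\[
\tau\le T_\nu(z)\le T\Big(\frac{1-\alpha}2,\frac{1-\alpha}2\Big)
=\frac2{1-\alpha}.
\]
Hence $\alpha\ge1-2/\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{giant}(b)]
Choose $r_0$ with $\int r_0(r_0+|\lm|)^{-1}d\mu=\frac12$. By Jensen's
inequality, $P_\mu\ge\frac14$ for $|z|\ge r_0$ and $Q_\mu\ge\frac14$ for
$|z|\le r_0$. Since $T(\frac14,\frac14)=4<\tau$, the circle $|z|=r_0$ lies in
$K$. Let $C$ be its component.

Take $z\notin K$ with $|z|>r_0$, and put $v=\sqrt{Q_\mu(z)}$. Then $v<\frac12$.
The identity $\frac z{z-\lm}-\frac\lm{z-\lm}=1$ and the triangle inequality in
$L^2(\mu)$ give $\sqrt{P_\mu(z)}\ge1-v$. Therefore
\[
\tau\le T\big((1-v)^2,v^2\big)=2\,T(1-v,v).
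\]
By (\ref{plateau}), $Q_\mu(z)\le q$, where $q=\frac14(1-m(\tau/2))^2$.

Let $K_+$ be the part of $K''$ outside the circle, which is clopen in $K$. The
function $\int_{K_+}|\lm|^2|z-\lm|^{-2}d\mu$ is subharmonic on
$\C\setminus K_+$ and vanishes at infinity. It is at most $q$ on the boundary
of a small neighbourhood of $K_+$. Its value at $0$ is $\mu(K_+)$, so
$\mu(K_+)\le q$ by the maximum principle. The inversion
$(z,\lm)\mapsto(1/z,1/\lm)$ exchanges $P_\mu$ and $Q_\mu$, and gives the same
bound for the part of $K''$ inside the circle. Hence $\alpha\ge1-2q$.
\end{proof}

\section{The Critical Exponent}

Near the threshold, the bound $1-2/\tau$ is of order $m(\tau)^2$. We now
improve it to order $m(\tau)$, which proves Theorem \ref{giant}(c). By part (a)
we may assume $2<\tau\le\frac94$. Put $\kappa=1-2/\tau\le\frac19$. Since
$\tau\ge2+\frac23m(\tau)^2$, it is enough to find an island whose mass is at
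least a constant times $\sqrt\kappa$. All implied constants in this section are
absolute.

\subsubsection*{A linear form of the gap condition}

Let $\nu$ be a measure with $0<\|\nu\|\le1$, and put
\[
\ell_\nu(z)=\int g\,d\nu,\qquad G_\nu(z)=\int\frac{g^2}{1-g}\,d\nu .
\]
We claim that, for $z\notin\supp\nu$,
\begin{equation}\label{linear}
T_\nu(z)\ge\tau\quad\Longrightarrow\quad
\ell_\nu+\tfrac16G_\nu\le4u_\nu^2+\frac2\tau-\|\nu\| .
\end{equation}
Let $\Sigma=P_\nu+Q_\nu$ and $D=P_\nu-Q_\nu$. Since
$T_\nu=2\artanh(D/\Sigma)/D$, the hypothesis gives
\[
\Sigma\le D\coth\frac{\tau D}2\le\frac2\tau+\frac\tau6D^2
\le\frac2\tau+\frac38D^2 ,
\]
with the obvious limit if $D=0$. It also gives
$\Sigma=(\sqrt{P_\nu}-\sqrt{Q_\nu})^2+2\sqrt{P_\nu Q_\nu}\le1+2/\tau\le2$. On
the other hand,
\[
\Sigma=\int\frac{d\nu}{1-g}=\|\nu\|+\ell_\nu+G_\nu,\qquad
|D-u_\nu|\le\int\frac{|g|\,d\nu}{1-g}\le\sqrt{G_\nu\Sigma}\le\sqrt{2G_\nu}.
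\]
Thus $D^2\le10u_\nu^2+\frac{20}9G_\nu$, and (\ref{linear}) follows.

Let $I=(x_1,x_2)$ be the interval on which $4u^2<\kappa$, and write
$\ell=\ell_\mu$. By (\ref{linear}) and Lemma \ref{gap},
\begin{equation}\label{negative}
\ell+\tfrac16G_\mu<0\qquad\text{when }x\in I,\ z\notin K .
\end{equation}
The set $B_0=\{x\in I,\ \ell\ge0\}$ therefore lies in $K$. It is connected,
because $\ell$ has the form $\re(c(x)e^{i\theta})$. Let $C$ be its component,
and take $K',K'',\alpha,\nu$ as in section 6. We must show
$\sqrt\kappa=O(\alpha)$, and we may assume $\alpha\le\frac16$.

\subsubsection*{The mass near each circle}

For $x\in I$ we have
$4u_\nu^2\le(\sqrt\kappa+2\alpha)^2\le\kappa+2\alpha$. Lemma \ref{remove} and
(\ref{linear}) then give $\ell_\nu+\frac16G_\nu\le3\alpha$ on $B_0$. Also
$\ell\le\ell_\nu+\alpha$ and $\int g^2d\mu\le2G_\nu+\alpha$. Hence
\[
12|\ell|+\int g^2d\mu\le49\alpha
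\]
on $B_0$. Since $g$ changes sign under $z\mapsto-z$, the same bound holds for
all $z$ with $x\in I$.

Let $\langle\cdot\rangle$ denote the mean over $\theta$. Then
$\langle\int g^2d\mu\rangle=\frac12u'(x)$, where
$u'(x)=\int\sech^2(x-\xi)\,d\mu$. Consider the potential
\[
U(z)=\int\log\Big|\frac{z+\lm}{z-\lm}\Big|\,d\mu=\int\artanh g\,d\mu ,
\]
which is odd under $z\mapsto-z$. The power series of $\artanh$ gives
\[
|\artanh g-g|\le\sech^2(x-\xi)\,\artanh|\cos(\theta-\phi)| ,
\]
and the last factor is integrable in $\theta$. We conclude that
\begin{equation}\label{local}
u'(x)=O(\alpha),\qquad \langle|U|\rangle=O(\alpha)\qquad(x\in I).
\end{equation}

\subsubsection*{The mass of the other islands}

Let $\psi(x)$ be smooth, with $0\le\psi\le1$ and compact support in $I$. We
show that
\begin{equation}\label{kato}
\int\psi\,d\nu\le\alpha+\frac12\int|\psi''|\,\langle|U|\rangle\,dx .
\end{equation}
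In words, the other islands in this band cannot outweigh $K'$, apart from a
boundary term. The argument is a variant of Kato's inequality \cite{Kato}.

Work in a closed band over a compact subinterval of $I$ whose interior contains
$\supp\psi$. There $\ell<0$ on $K''$, because $B_0\subset K'$. Choose an open
neighbourhood $\Omega$ of $K''$ so small that $\overline\Omega$ misses $K'$ and
$\ell<0$ on the part of $\overline\Omega$ in the band. Then $\overline\Omega$
and $-\overline\Omega$ are disjoint in the band, and $\partial\Omega$ misses
$K$. For $-1\le g<1$ we have $\artanh g\le g+g^2/(6(1-g))$. By
(\ref{negative}), $U\le-2\delta$ near the part of $\partial\Omega$ in the band,
for all small $\delta>0$.

Convolve $\mu$, $\nu$ and $U$ with a smooth probability density of radius
$\eta$ on the cylinder, and call the results $\mu_\eta,\nu_\eta,U_\eta$. Then
$U_\eta$ is odd and $\Delta U_\eta=2\pi(\check\mu_\eta-\mu_\eta)$, where the
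check denotes the image under $z\mapsto-z$. Let $\chi$ be smooth, even and
convex, with $\chi(v)=|v|$ for $|v|\ge\delta$. Define
\[
(F,\sigma)=\begin{cases}
(-U_\eta,\,-1)&\text{on }\Omega,\\
(U_\eta,\,1)&\text{on }-\Omega,\\
(\chi(U_\eta),\,\chi'(U_\eta))&\text{elsewhere.}
\end{cases}
\]
For small $\eta$ the definitions agree near $\pm\partial\Omega$. So $F$ is
smooth inside the band, and $\Delta F\ge\sigma\Delta U_\eta$ by convexity. The
function $\sigma$ is odd, satisfies $|\sigma|\le1$, and equals $-1$ on
$\supp\nu_\eta$ for small $\eta$. Therefore
\[
\int|\psi''|\,(|U_\eta|+\delta)\,dx\,d\theta\ \ge\int\psi\,\Delta F\,dx\,d\theta
\ \ge-4\pi\int\psi\sigma\,d\mu_\eta
\ \ge4\pi\Big(\int\psi\,d\nu_\eta-\alpha\Big).
\]
Letting $\eta\to0$ and then $\delta\to0$ proves (\ref{kato}).

Now choose $\psi$ equal to $1$ on $[x_1+1,x_2-1]$, with $\int|\psi''|=O(1)$. If
$x_2-x_1\le2$, take $\psi=0$. By (\ref{local}) and (\ref{kato}),
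$\int\psi\,d\mu=O(\alpha)$. Since $1+\tanh v\le5\sech^2v$ for $v\le1$, every
real $\xi$ satisfies
\[
\tanh(x_2-\xi)-\tanh(x_1-\xi)\le2\psi(\xi)+5\sech^2(x_1-\xi)+5\sech^2(x_2-\xi).
\]
Integrate against $\mu$ and use (\ref{local}), whose first bound extends to
$x_1$ and $x_2$ by continuity. This gives
\[
\sqrt\kappa=u(x_2)-u(x_1)\le2\int\psi\,d\mu+5u'(x_1)+5u'(x_2)=O(\alpha),
\]
and completes the proof of Theorem \ref{giant}.\qed

\section{Stability and Lyapunov Exponents}

Section 9 of \cite{GJJN} contrasts stability exponents, which come from the
eigenvalues of $Y$, with Lyapunov exponents, which come from its singular
values. The results above separate the two at finite time.

For $Y=ab$ with $b=b_{\tau,\gamma}$ we have
\[
\|b^{-1}\|^{-2}aa^*\le YY^*\le\|b\|^2aa^* .
\]
Let $a$ be positive, with eigenvalues $\Lambda,\dots,\Lambda^n$ of equal
weight, and let $\Lambda>\|b\|\,\|b^{-1}\|$. The singular values of $Y$ then
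lie in $n$ disjoint bands of mass $1/n$. So no analogue of Theorem \ref{giant}
holds for singular values, at any time. For $\tau>2$ the eigenvalues of the
same operator form an island of mass at least $m(\tau)$.

The case $n=2$ is the simplest. For $\tau>2$, the proof of Theorem
\ref{exact}(a) shows that the support of $\mu_{\tau,\gamma}$ is connected,
however large $\Lambda$ is. For $\tau<2$ and large $\Lambda$ it is
disconnected, by Lemma \ref{converse}. This holds also for unitary noise, which
does not move the singular values at all. For that noise, Theorems
\ref{exact}(a) and \ref{examples}(a) are a sharp finite-time counterpart of the
single ring theorem.

\section{Summary}

For large $N$ diffusions with unitarily invariant Gaussian noise and a bounded,
boundedly invertible, freely independent initial condition, the literal single
ring hypothesis fails at every finite time. What holds instead is a giant
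component theorem. Its threshold is $\tau=2$, half the time at which the ring
of \cite{GJJN} closes. Its critical exponent is $\frac12$. For $\tau>4$ a
single ring carries more than half of the eigenvalues, and the largest mass
that can stay outside it is asymptotic to $2e^{-\tau}$.

For positive initial conditions, and for the moduli in the Ginibre diffusion,
the optimal mass is exactly $m(\tau)$ at all times. For general initial
conditions we have proved (\ref{summary}) and the bounds of Theorem
\ref{giant}. We have not determined $\MM(\tau,\gamma)$ exactly for $\tau>2$,
nor the constant in front of $\sqrt{\tau-2}$.

\end{document}
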